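# Existence of Equilibria in N-Player Linear-Quadratic Multistage Games from Minimax and Noninferiority Conditions

Claude

*Autonomous unpublished manuscript*

We consider unconstrained N-player multistage games with linear dynamics and quadratic costs of arbitrary signs. Suppose that a noninferior solution exists and that every player is strictly secure: some closed-loop strategy bounds his cost above and makes it tend to $-\infty$ as the opponents' controls grow. We prove that the game then has exactly one feedback equilibrium. Finite security levels suffice for existence under stronger noninferiority conditions.

For time-invariant games we obtain a stabilizing stationary equilibrium, in any dimension, under two conditions that must hold uniformly in the number of stages. The security levels must be bounded, and the largest of the costs must grow in proportion to the energy of the play. Examples show the limits of the hypotheses and give an application to asymmetric dynamic oligopoly.

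## 1. INTRODUCTION

Doležal [1] treats three solution types of a nonzero-sum multistage game side by side: equilibrium, minimax and noninferior (Pareto). His linear-quadratic section leaves two difficulties. The matrices inverted in the closed-loop equilibrium recursion [1, (6.16)] have to be assumed nonsingular. Moreover, the definiteness assumptions used for the minimax and the noninferior solutions contradict each other, so the three types are not expected to occur together. We ask what happens when the last two do occur in the same game. Subject to nondegeneracy conditions, they force the existence of the first.

Nonsingularity is still commonly assumed rather than derived [2, Chapter 6]. For games with positive definite weights, Salizzoni, Hall and Kamgarpour [3] point to the lack of conditions on the data that guarantee it, and to the lack of infinite-horizon existence results beyond scalar states. Huang, Yang, Mu and Mei [4] prove nonsingularity and convergence for contractive dynamics with small input matrices. In continuous time, Papavassilopoulos, Medanic and Cruz [5] apply Brouwer's theorem under norm conditions. Our hypotheses involve no smallness or symmetry, but they describe a different class of games from those of [3] and [4]; see Section 8.

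The closest results are of two kinds. For zero-sum linear-quadratic differential games, Zhang [6] showed that finite open-loop upper and lower values imply a saddle point. For static games, Goodman [7] observed that Rosen's monotonicity condition [8] follows when each cost is strictly convex in the player's own action, concave in the other actions, and a positively weighted sum of the costs is convex. Games of this kind are studied as socially concave games in [9]. Our Lemma 2 rests on Goodman's computation. In the multistage games considered here, however, a cost need not be concave in the opponents' control sequences (Example 1). In Theorem 1, no weighted sum need be convex and Rosen's condition may fail (Example 4).

Bounding each equilibrium cost from above and a weighted sum from below is a device familiar from stochastic differential games [10], [11]. We use it in the order of quadratic forms. For infinitely many stages the main task is to construct stationary bounds. There we borrow Struwe's monotonicity trick [12] and the time-shift argument of Megretski and Treil [13].

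Section 2 deals with one-stage games, and Section 3 formulates the multistage game. Section 4 treats finitely many stages, and Sections 5 and 6 infinitely many. Examples follow in Section 7.

## 2. BASIC CONCEPTS AND ONE-STAGE GAMES

There are $N\ge2$ players. Player $i$ chooses $u^i\in E^{m_i}$, $m_i\ge1$, to minimize $J_i(u)$, where $u=(u^1,\dots,u^N)\in E^m$. We write $u^{-i}$ for the opponents' blocks, and $u^{[i]}$ for the vector $u$ with those blocks replaced by zero.

A *quadratic function* is a polynomial of degree at most two. A quadratic form, its symmetric bilinear form and its matrix are denoted by the same letter.

**Definition 1.** A point $u$ is an *equilibrium* if each $u^i$ minimizes $J_i(\cdot,u^{-i})$. It is *noninferior* if no other point lowers one cost without raising another. The *security level* (minimax value) of player $i$ is $\inf_{u^i}\sup_{u^{-i}}J_i$.

Let the $J_i$ be quadratic functions with quadratic parts $\Pi_i$, and put

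$$M(v,u)=\sum_i\Pi_i(v^{[i]},u).$$

We call the game *regular* if each $\Pi_i$ is positive definite in $u^i$ and $M$ is nondegenerate. A regular game has exactly one equilibrium, because its first-order conditions are necessary and sufficient and form a linear system with matrix $M$.

**Lemma 1.** Suppose that

$$\Pi_i(u)\le0\quad\text{whenever }u^i=0,\qquad i=1,\dots,N.\tag{2.1}$$

If the game is not regular, there is $d\ne0$ with $\Pi_i(d)\le0$ for all $i$. If (2.1) is strict for $u\neq0$, then $d$ can be chosen so that $\Pi_i(d)<0$ for all but at most one $i$.

*Proof.* If some $\Pi_j$ is not positive definite in $u^j$, take $d=d^{[j]}\ne0$ with $\Pi_j(d)\le0$, and apply (2.1) to the other players.

Otherwise $M$ is degenerate, so there is $d\ne0$ with $\Pi_i(v^{[i]},d)=0$ for all $i$ and $v$. Then

$$\Pi_i(d)=\Pi_i(d-d^{[i]})-\Pi_i(d^{[i]})\le0 .$$

At least one of the two vectors on the right is nonzero, which gives the strict assertion. ∎

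**Lemma 2.** Suppose that each player has an action $\bar u^i$ for which $J_i(\bar u^i,\cdot)$ is bounded above, and that $\sum\mu_iJ_i$ is bounded below for some $\mu_1,\dots,\mu_N>0$. Then each $J_i$ is convex in $u^i$, and an equilibrium exists.

*Proof.* After rescaling and translation, $\mu_i=1$ and $\bar u=0$. Write $J_i(u)=\Pi_i(u)+2b_i(u)+J_i(0)$ with $b_i$ linear. The hypotheses give (2.1) and $\sum\Pi_i\ge0$, and hence $\Pi_i(u^{[i]})\ge0$. Thus $u$ is an equilibrium exactly when

$$M(v,u)=-\sum_i b_i(v^{[i]})\quad\text{for all }v.\tag{2.2}$$

This system is solvable if its right side vanishes whenever $M(v,\cdot)=0$. For such $v$,

$$0=2M(v,v)=\sum_i\Pi_i(v)+\sum_i\Pi_i(v^{[i]})-\sum_i\Pi_i(v-v^{[i]}).$$

The signs just established force $\sum\Pi_i(v)=0$ and $\Pi_i(v-v^{[i]})=0$ for every $i$. Since $\sum J_i$ is bounded below on the line spanned by $v$, we get $\sum b_i(v)=0$. Since $J_i$ is bounded above on the line spanned by $v-v^{[i]}$, we get $b_i(v-v^{[i]})=0$. Subtraction gives $\sum b_i(v^{[i]})=0$. ∎

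## 3. FORMULATION OF THE MULTISTAGE GAME

The state $x_k\in E^n$ and the costs are given by

$$x_{k+1}=f_k(x_k,u_k),\qquad J_i=g^i(x_K)+\sum_{k=0}^{K-1}h_k^i(x_k,u_k),\tag{3.1}$$

where the $f_k$ are affine and $g^i,h_k^i$ are arbitrary quadratic functions. The controls are unconstrained. This includes the games of [1, Section 6]. We write $\mathbf u=(u_0,\dots,u_{K-1})$. An open-loop strategy is a sequence of controls, and a closed-loop strategy is a sequence of maps $u_k^i=\varphi_k^i(x_k)$. Noninferiority refers to the functions $J_i(x_0,\mathbf u)$ with $x_0$ fixed.

**Definition 2.** Player $i$ is *secure* at $x_0$ if he has a closed-loop strategy $\bar\varphi^i$ under which $J_i$ is bounded above over all control sequences $\mathbf u^{-i}$ of his opponents. He is *strictly secure* if, for some such strategy, also $J_i\to-\infty$ as $|\mathbf u^{-i}|\to\infty$.

Security means that the closed-loop security level is less than $+\infty$. Strict security holds, for instance, when the player's minimax Riccati recursion is strictly convex-concave at every stage.

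**Definition 3.** A *feedback equilibrium* is an $N$-tuple $\varphi$ of closed-loop strategies that is an equilibrium from every initial stage and state.

By dynamic programming, this means that for all $k$ and $x$ the point $\varphi_k(x)$ is an equilibrium of the one-stage game with costs $F_k^i(x,\cdot)$, where

$$F_k^i=h_k^i+V_{k+1}^i\circ f_k,\qquad V_k^i(x)=F_k^i(x,\varphi_k(x)),\qquad V_K^i=g^i.\tag{3.2}$$

Here $V_k^i(x)$ is the least cost that player $i$ can achieve from $(k,x)$ against the others' equilibrium strategies.

## 4. EXISTENCE OF THE EQUILIBRIUM SOLUTION

**Theorem 1.** Suppose that one of the following holds at a single initial state $x_0$:

(a) every player is strictly secure, and a noninferior solution exists;

(b) every player is secure, and $\max_iJ_i(x_0,\mathbf u)\ge\delta|\mathbf u|^2-C$ for all $\mathbf u$, with some constants $\delta>0$ and $C$.

Then the game has exactly one feedback equilibrium. It is affine, and all the one-stage games (3.2) are regular. If the securing strategies can be taken open-loop, there is also exactly one open-loop equilibrium from $x_0$.

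The growth condition in (b) ensures that noninferior solutions exist. It holds in particular when some convex combination of the costs has a unique minimizer.

*Proof.* We use backward induction. Suppose that the stages after $k$ have a unique feedback equilibrium, and that it is affine. Then the $F_k^i$ are quadratic functions. Their quadratic parts in $u$, denoted by $\Pi_i$, do not depend on $x$.

Let player $i$ use $\bar\varphi^i$ throughout. Let his opponents play zero before stage $k$, an arbitrary $w$ at stage $k$, and their equilibrium strategies afterwards. The state $y$ at stage $k$ and the cost $a$ accumulated before it do not depend on $w$. Player $i$ cannot do better than $V_{k+1}^i$ in the remaining stages, so

$$a+F_k^i(y,\bar\varphi_k^i(y),w)\le J_i.\tag{4.1}$$

The opponents' control sequence has norm at least $|w|$. The left side of (4.1) is therefore bounded above in $w$, and in case (a) it tends to $-\infty$ as $|w|\to\infty$. Hence (2.1) holds, strictly in case (a).

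Suppose that the game at stage $k$ is not regular, and take $d$ from Lemma 1. Let $\Lambda(u)$ be the control sequence obtained when all players use zero before stage $k$, $u$ at stage $k$, and the equilibrium strategies afterwards. The map $\Lambda$ is affine and injective. Also, $J_i(x_0,\Lambda(u))$ differs by a constant from $F_k^i(y',u)$ for a fixed state $y'$. Consequently $\mathbf d=\Lambda(d)-\Lambda(0)$ is nonzero, and for every $\hat{\mathbf u}$ there are numbers $\ell_i$ with

$$J_i(x_0,\hat{\mathbf u}+s\mathbf d)=J_i(x_0,\hat{\mathbf u})+s\ell_i+s^2\Pi_i(d)\quad\text{for all real }s.$$

In case (b), this contradicts the growth condition.

In case (a), take $\hat{\mathbf u}$ noninferior. If there is a player $j$ with $\Pi_j(d)=0$, choose the sign of $s$ so that $s\ell_j\le0$. For large $|s|$, his cost does not increase and all the other costs strictly decrease. This is again a contradiction.

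The game at stage $k$ is thus regular. Its unique equilibrium is affine in $x$, which completes the induction. For the open-loop assertion, regard an entire control sequence as one move and apply the result with $K=1$. ∎

In particular, the inverses in [1, (6.16)] exist under (a) or (b). In the notation used there, a nonzero null vector $\xi$ of $E-\sum_jB_k^j(R_k^{jj})^{-1}(B_k^j)^T\boldsymbol P_{k+1}^j$ would give a nonzero solution $d^j=(R_k^{jj})^{-1}(B_k^j)^T\boldsymbol P_{k+1}^j\xi$ of the homogeneous first-order conditions.

The next theorem needs neither strictness nor growth.

**Theorem 2.** Let $\mu_1,\dots,\mu_N>0$. Suppose that, from every initial stage and state, every player is secure and $\sum\mu_iJ_i$ is bounded below. Then an affine feedback equilibrium exists.

*Proof.* Suppose that an affine feedback equilibrium has been chosen for the stages after $k$, and fix $x$. Inequality (4.1), applied to the game starting at $(k,x)$, gives each player an action that bounds $F_k^i(x,\cdot)$ above. The function $\sum\mu_iF_k^i(x,\cdot)$ is bounded below, since its values are weighted costs of control sequences starting at $(k,x)$.

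By Lemma 2, the one-stage game has an equilibrium for every $x$, and its equilibria are the solutions of the first-order conditions. These form a linear system whose matrix is independent of $x$ and whose right side is affine in $x$. The pseudoinverse selects a solution that is affine in $x$. ∎

For $N=2$ and $J_1=-J_2$, the condition on the weighted sum is automatic with $\mu_1=\mu_2$. Theorem 2 then says that finite upper and lower values imply a saddle point.

## 5. STATIONARY BOUNDS FROM THE OTHER SOLUTION TYPES

Now let $f(x,u)=Ax+Bu$, and let $h^i(x,u)$ and $g^i(x)$ be quadratic forms of arbitrary signs, independent of $k$ and $K$. Denote the $K$-stage costs by $J_i^K$, and define the energy by

$$e(x,u)=|x|^2+|u|^2,\qquad \mathcal E^K=\sum_{k<K}e(x_k,u_k).$$

We require the following for fixed constants $C,\delta>0$, all $K\ge1$, and all $x_0$ in a dense subset of $E^n$.

**Assumption 1.** Each player $i$ has a closed-loop strategy, possibly depending on $K$ and $x_0$, that guarantees $J_i^K\le C|x_0|^2$.

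**Assumption 2.** Every control sequence satisfies $\max_iJ_i^K\ge\delta\mathcal E^K-C|x_0|^2$.

Assumption 2 extends to all $x_0$ by continuity. A *process* is an infinite sequence $(x_k,u_k)$ that obeys the dynamics and has $\mathcal E^\infty<\infty$. Its costs are $J_i^\infty=\sum_{k\ge0}h^i(x_k,u_k)$.

The minimax recursions may be degenerate, and they need not be monotone in $K$. We therefore perturb them. For $0<t<\delta/2$, put

$$W_0^i=g^i,\qquad G_K^i=h^i-te+W_K^i\circ f,\qquad W_{K+1}^i(x)=\min_{u^i}\max_{u^{-i}}G_K^i(x,u).\tag{5.1}$$

In this section $c$ denotes various constants depending only on $A,B,h^i,g^i,C,\delta$. Matrix norms are Frobenius norms.

**Lemma 3.** Each $G_K^i$ is strictly convex in $u^i$ and strictly concave in $u^{-i}$. The $W_K^i$ are quadratic forms, smooth in $t$, with $\|W_K^i\|\le c$. For $K\ge1$ they satisfy $W_K^i(x)\le C|x|^2$.

*Proof.* Suppose that $G_0^i,\dots,G_{K-1}^i$ are strictly convex-concave for all $i$. Each then has a unique stationary point in $u$. It is a saddle point, linear in $x$ and smooth in $t$. Hence $W_0^i,\dots,W_K^i$ are quadratic forms, smooth in $t$.

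Call the minimizing components of these saddle points the *cautious strategy* of player $i$. Summing the saddle inequalities shows that this strategy guarantees

$$J_i^K-t\mathcal E^K\le W_K^i(x_0),\tag{5.2}$$

while the maximizing components guarantee the reverse inequality.

In the $(K+1)$-stage game from a point $x$ of the dense set, let player $i$ use the strategy of Assumption 1, with first move $\bar u^i$. Let his opponents play $w$ and then the maximizing components. We obtain

$$G_K^i(x,\bar u^i,w)\le J_i^{K+1}-t\mathcal E^{K+1}\le C|x|^2-t|w|^2.\tag{5.3}$$

This proves strict concavity.

Next start from $x=0$, let the first move be $u$, and let everybody play cautiously afterwards. By (5.2) and Assumption 2,

$$\max_jG_K^j(0,u)\ge\tfrac{\delta}{2}|u|^2 .$$

If $u=u^{[i]}\ne0$, then $G_K^j(0,u)<0$ for all $j\ne i$, so $G_K^i(0,u)>0$. This proves strict convexity and completes the induction. The upper bound on $W_{K+1}^i$ follows from (5.3) and density.

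Finally, let $K\geq1$ and let everybody play cautiously from the start. Then (5.2) and Assumption 2 give

$$\mathcal E^K\le 4C|x_0|^2/\delta.\tag{5.4}$$

Since $|J_i^K|\le c\,\mathcal E^K$, inequality (5.2) yields $W_K^i(x_0)\ge-c|x_0|^2$. ∎

**Lemma 4.** For $K\ge1$,

$$\int_0^{\delta/2}\|W_{K+1}^i-W_K^i\|\,dt\le c/K .$$

*Proof.* Fix $i$ and omit it from the notation. Let $u=L_lx$ be the saddle point of $G_l$, and put

$$A_l=A+BL_l,\qquad \Phi_{K,k}=A_{K-k}\cdots A_{K-1},\qquad\Phi_{K,0}=I .$$

Differentiating (5.1) and using stationarity in $u$, we get

$$-\partial_tW_{l+1}(x)=e(x,L_lx)-(\partial_tW_l)(A_lx).$$

Hence $-\partial_t\operatorname{tr}W_K\ge\sum_{k<K}\|\Phi_{K,k}\|^2$. Since $W_K$ is bounded,

$$\int_0^{\delta/2}\sum_{k<K}\|\Phi_{K,k}\|^2\,dt\le c.\tag{5.5}$$

Stationarity also means that the bilinear expression $G_l\big((x,L_lx),(y,v)\big)$ does not depend on $v$, and so equals $W_{l+1}(x,y)$. Evaluate both $G_l$ and $G_{l-1}$ on the pair $(x,L_lx)$, $(y,L_{l-1}y)$ and subtract. This gives

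$$(W_{l+1}-W_l)(x,y)=(W_l-W_{l-1})(A_lx,A_{l-1}y).$$

Iterating $k$ times and using Lemma 3, we find

$$\|W_{K+1}-W_K\|\le c\big(\|\Phi_{K+1,k}\|^2+\|\Phi_{K,k}\|^2\big),\qquad 0\le k<K .$$

Average over $k$, integrate in $t$, and apply (5.5). ∎

**Lemma 5.** There are quadratic forms $\bar V^i$, with $\bar V^i(x)\le C|x|^2$, such that for every $x$:

(a) each player has an action $\bar u^i$ with $(h^i+\bar V^i\circ f)(x,\bar u^i,w)\le\bar V^i(x)$ for all $w$;

(b) some process starting at $x$ has $J_i^\infty\le\bar V^i(x)$ for all $i$ simultaneously.

*Proof.* For $r=1,2,\dots$ put

$$\Delta_r(t)=\sum_i\sum_{K=r^3}^{r^3+r-1}\|W_{K+1}^i-W_K^i\| .$$

By Lemma 4, the integral of $\Delta_r$ is at most $c/r^2$. So there is $t_r\in(0,\delta/(2r))$ with $\Delta_r(t_r)\le c/r$. Take $t=t_r$, and pass to a subsequence along which each $W_{r^3}^i$ converges to a form $\bar V^i$. Then $W_{r^3+r-k}^i\to\bar V^i$ for every fixed $k$.

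Fix $x$, and let everybody play cautiously in the game with $r^3+r$ stages. By (5.4), a further subsequence of these plays converges termwise to a process $(x_k,u_k)$. Since $t_r\to0$, the saddle inequalities become

$$(h^i+\bar V^i\circ f)(x_k,u_k^i,w)\le\bar V^i(x_k)\quad\text{for all }i,k,w .$$

The case $k=0$ is (a). For (b), take $w=u_k^{-i}$, sum over $k$, and use $x_k\to0$. ∎

Assumption 2 mentions no weights, but time invariance supplies them.

**Lemma 6.** There are $\mu_1,\dots,\mu_N>0$ and a quadratic form $\hat V\le\sum\mu_i\bar V^i$ such that

$$\sum_i\mu_ih^i(x,u)+\hat V(f(x,u))\ge\hat V(x)+\tfrac\delta2\,e(x,u)\quad\text{for all }x,u.\tag{5.6}$$

*Proof.* The processes form a Hilbert space with squared norm $\mathcal E^\infty$. Let $\mathcal T(x)$ be the set of those starting at $x$. Put $q_i=J_i^\infty-\delta\mathcal E^\infty$ and $q=(q_1,\dots,q_N)$. Letting $K\to\infty$ in Assumption 2 gives $\max_iq_i\ge0$ on $\mathcal T(0)$.

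We now argue as in [13]. For $\tau,\tau'\in\mathcal T(0)$, let $\tau_r$ be $\tau$ preceded by $r$ zero stages. Then $\tau_r\in\mathcal T(0)$, $q(\tau_r)=q(\tau)$, and $\tau_r\to0$ weakly. Thus $q(\tau'+\tau_r)\to q(\tau')+q(\tau)$. The closure of $q(\mathcal T(0))$ is therefore a convex cone, and it misses the open negative orthant. Separation gives $\mu_i\ge0$ with $\sum\mu_i=1$ and $\sum\mu_iq_i\ge0$ on $\mathcal T(0)$.

Consequently the continuous quadratic form $\sum\mu_iJ_i^\infty-\frac\delta2\mathcal E^\infty$ is coercive on $\mathcal T(0)$. By Lemma 5(b), every $\mathcal T(x)$ is nonempty, so it is a translate of $\mathcal T(0)$ by a process that can be chosen linear in $x$. By the Lax–Milgram theorem, the form has a unique minimizer on $\mathcal T(x)$, linear in $x$. Its minimum $\hat V(x)$ is thus a quadratic form. Lemma 5(b) gives $\hat V\le\sum\mu_i\bar V^i$. Prefixing the stage $(x,u)$ to the minimizer from $f(x,u)$ gives (5.6).

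It remains to show that the weights are positive. By (5.6) and the bound on $\hat V$, the form $\sum_j\mu_j(h^j+\bar V^j\circ f)(0,u)$ is positive definite in $u$. By Lemma 5(a), its $j$-th term is concave in $u^{-j}$. If $\mu_i$ were zero, the whole sum would be concave in $u^i$, which is impossible. ∎

## 6. GAMES WITH INFINITELY MANY STAGES

**Definition 4.** A feedback $u=Lx$ is a *stabilizing stationary equilibrium* if $A+BL$ has spectral radius less than one and the following holds for every $i$ and $x_0$. Whenever player $i$ alone deviates, using any control sequence for which $x_k\to0$, the quantity $\liminf_K\sum_{k<K}h^i(x_k,u_k)$ is at least his cost under $L$.

**Theorem 3.** Under Assumptions 1 and 2, a stabilizing stationary equilibrium exists, and every $K$-stage game has exactly one feedback equilibrium. With $\kappa=2C/\delta$, the plays of this stationary equilibrium and of all the $K$-stage equilibria satisfy, at every stage,

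$$|x_k|^2+|u_k|^2\le\kappa\,(1-1/\kappa)^k\,|x_0|^2.\tag{6.1}$$

*Proof.* Consider the following set of $N$-tuples of quadratic forms:

$$\Omega=\Big\{V=(V^1,\dots,V^N):\ V^i\le\bar V^i\text{ for all }i,\quad\sum_i\mu_iV^i\ge\hat V\Big\}.$$

It is closed and convex, and it contains $(\bar V^1,\dots,\bar V^N)$. It is bounded because all $\mu_i$ are positive.

For $V\in\Omega$ put $F^i=h^i+V^i\circ f$. Lemmas 5(a) and 6 give

$$F^i(x,\bar u^i,w)\le\bar V^i(x),\qquad\sum_i\mu_iF^i(x,u)\ge\hat V(x)+\tfrac\delta2e(x,u).\tag{6.2}$$

So the forms $\Pi_i=F^i(0,\cdot)$ satisfy (2.1), and $\sum\mu_i\Pi_i$ is positive definite. By Lemma 1 the one-stage game is regular. Its equilibrium $u=L(V)x$ depends continuously on $V$.

Define $\Psi(V)^i(x)=F^i(x,L(V)x)$. Player $i$ cannot gain by switching to $\bar u^i$, so the first inequality in (6.2) gives $\Psi(V)^i\le\bar V^i$. The second gives $\sum\mu_i\Psi(V)^i\ge\hat V$. Thus $\Psi$ maps $\Omega$ continuously into itself, and Brouwer's theorem provides a fixed point $V$. Put $L=L(V)$.

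The form $Z=\sum\mu_iV^i-\hat V$ is nonnegative, and (5.6) yields

$$Z(x)\ge Z((A+BL)x)+\tfrac\delta2|x|^2 .$$

Hence $A+BL$ has spectral radius less than one, and the cost of player $i$ under $L$ is $V^i(x_0)$. If he alone deviates, then $F^i(x_k,u_k)\ge V^i(x_k)$ at every stage, and so

$$\sum_{k<K}h^i(x_k,u_k)\ge V^i(x_0)-V^i(x_K).$$

This proves the equilibrium property.

The $K$-stage equilibria exist and are unique by Theorem 1(b). In each of them, every cost is at most the player's security level, and hence at most $C|x_0|^2$. The stationary equilibrium obeys the same bound, since $V^i\le\bar V^i$. By Assumption 2, the total energy is in either case at most $\kappa|x_0|^2$. In particular, $\kappa\ge1$.

Every tail of such a play is again such a play. The energy $\eta_k$ remaining from stage $k$ therefore satisfies $\eta_k\le\kappa|x_k|^2$. It follows that $\eta_{k+1}\le\eta_k-|x_k|^2\le(1-1/\kappa)\eta_k$, which gives (6.1). ∎

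**Corollary.** Let $f$ be affine, let the $h^i$ be quadratic functions, and let $0<\beta<1$. Put $J_i^K=\sum_{k<K}\beta^kh^i(x_k,u_k)$ and $\mathcal E^K=\sum_{k<K}\beta^ke(x_k,u_k)$. Suppose that Assumptions 1 and 2 hold for all $x_0$, with $1+|x_0|^2$ in place of $|x_0|^2$. Then there is a stationary affine feedback under which $\beta^{k/2}x_k\to0$, and which is an equilibrium of the discounted game against all unilateral deviations with this property.

*Proof.* In the state $\beta^{k/2}(x_k,1)$ and the control $\beta^{k/2}u_k$, the game is homogeneous, time-invariant and undiscounted. The extra coordinate contributes at most $1/(1-\beta)$ to the energy. By scaling, Assumptions 1 and 2 hold, with a larger $C$, at all initial states whose last coordinate is nonzero. These are dense, so Theorem 3 applies. ∎

## 7. ILLUSTRATIVE EXAMPLES

**Example 1.** The second example of [1] has $x_{k+1}=x_k+u_k^1+u_k^2$ and

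$$J_{1,2}=\tfrac12x_K^2\pm\tfrac12\sum_{k<K}\big[(u_k^1)^2-(u_k^2)^2\big].$$

The minimax strategy $u_k^1=-x_k$ found there gives $J_1=x_0^2/2$ against every reply, and similarly for player 2. The noninferior set is left aside in [1]. However, $J_1+J_2=x_K^2$, so every play with $x_K=0$ is noninferior. Theorem 2 applies, and all three solution types coexist. For $K\ge2$, the cost $J_1$ is not concave in $\mathbf u^2$, so security here depends on feedback.

**Example 2.** Neither half of the hypotheses of Theorem 1 can be omitted. Let $K=1$, $x_1=(y,z)=(1+u^1,u^2)$, and

$$J_1=(y+2z)^2+(u^1)^2-5(u^2)^2,\qquad J_2=(2y+z)^2+(u^2)^2+\gamma(u^1)^2 .$$

The first-order conditions are $1+2u^1+2u^2=0$ and $2+2u^1+2u^2=0$, so there is no equilibrium for any $\gamma$. For $\gamma=-5$, both players are strictly secure. For $\gamma=1$, player 1 is strictly secure and $J_2$ is strictly convex, so a noninferior solution exists and the growth condition holds.

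**Example 3.** Let $K=1$ and, with scalar controls,

$$J_1=u^1(u^1+u^2-6),\qquad J_2=u^2(u^1+u^2-6),\qquad J_3=u^3(u^1+u^2-3).$$

Each player secures the cost zero by playing zero. The sum $J_1+J_2$ is minimal exactly when $u^1+u^2=3$, and there $J_3=0$. Hence $(\frac32,\frac32,0)$ is noninferior. An equilibrium would require $u^1=u^2=2$, but then $J_3=u^3$ has no minimum. So strictness cannot be dropped from Theorem 1(a), and zero weights cannot be admitted in Theorem 2.

**Example 4.** Let $K=1$ and $N=3$, with scalar controls and indices taken modulo 3. Put

$$J_i=u^i(u^i+5u^{i+1})-\varepsilon|u|^2+b_i^Tu,\qquad\varepsilon>0 .$$

Every player is strictly secure. If $u\ne0$, some product $u^i(u^i+5u^{i+1})$ is positive, because signs cannot alternate around an odd cycle. By compactness of the unit sphere, the growth condition holds for small $\varepsilon$, so both (a) and (b) of Theorem 1 hold.

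For nonnegative weights, convexity of $\sum\mu_iJ_i$ would require $4\mu_i\mu_{i+1}\ge25\mu_i^2$ for all $i$. Rosen's condition would require $16\mu_i\mu_{i+1}\ge25\mu_i^2$. Each forces $\mu=0$.

**Example 5.** Let firm $i$ sell the output vector $u_k^i$ at the prices $p_k^i$, where

$$p_k=a-Hs_k-Du_k,\qquad s_{k+1}=Ss_k+Tu_k,$$

and $S$ has spectral radius less than one. The state is $x_k=(s_k,u_{k-1})$, and outputs are unconstrained. The firm's stage cost, discounted by $\beta^k$, is $\gamma_i(u_k^i,u_{k-1}^i)-(p_k^i)^Tu_k^i$. Here $\gamma_i$ is a quadratic production and adjustment cost with $\gamma_i(v,v')\ge\varepsilon|v|^2-c$ for some $\varepsilon>0$. Assume that demand slopes downward in the dynamic sense that

$$\sum_{k<K}\beta^ku_k^T(Hs_k+Du_k)\ge-c|s_0|^2\quad\text{for all }K,\ s_0,\ \mathbf u.\tag{7.1}$$

Producing nothing verifies Assumption 1. From (7.1),

$$\sum_iJ_i^K\ge\tfrac\varepsilon2\sum_{k<K}\beta^k|u_k|^2-c'(1+|x_0|^2),$$

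and stability of $S$ then gives Assumption 2. So every finite horizon has exactly one feedback equilibrium, and the Corollary gives a stationary affine equilibrium. The numbers of firms, products and demand states are arbitrary, and no symmetry is needed. In comparison, the classical continuous-time treatments [14], [15] concern symmetric duopolies.

A common sticky price is a special case: $p_k^i=a-s_{k+1}$ and $s_{k+1}=(1-\sigma)s_k+\sigma\sum_ju_k^j$, with $0<\sigma\le1$. Condition (7.1) then follows from $s_{k+1}\sum_ju_k^j\ge(s_{k+1}^2-s_k^2)/(2\sigma)$.

## 8. CONCLUDING REMARKS

Under the stated hypotheses, existence of an equilibrium can be established from $N$ separate minimax problems and one cooperative problem, without solving the coupled Riccati equations. The minimax problems supply concavity in the opponents' moves and upper bounds on the costs. The cooperative problem excludes singular stages and supplies the lower bound.

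Security is a real restriction. If a player has positive definite state weights and nonnegative control weights, his security level is infinite as soon as an opponent can move the state. Such games are not covered here. Theorem 3 also does not assert that the stationary equilibrium is unique, or that the $K$-stage equilibria converge to it. We leave both questions open.

## REFERENCES

[1] J. Doležal: Necessary optimality conditions for N-player nonzero-sum multistage games. Kybernetika *12* (1976), 268–295.

[2] T. Başar, G. J. Olsder: Dynamic Noncooperative Game Theory. 2nd ed., SIAM, Philadelphia 1999.

[3] G. Salizzoni, S. Hall, M. Kamgarpour: Bridging finite and infinite-horizon Nash equilibria in linear quadratic games. arXiv:2508.20675.

[4] S. Huang, X. Yang, Y. Mu, W. Mei: On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games. arXiv:2506.19565.

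[5] G. P. Papavassilopoulos, J. V. Medanic, J. B. Cruz, Jr.: On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games. J. Optim. Theory Appl. *28* (1979), 49–76.

[6] P. Zhang: Some results on two-person zero-sum linear quadratic differential games. SIAM J. Control Optim. *43* (2005), 2157–2165.

[7] J. C. Goodman: Note on existence and uniqueness of equilibrium points for concave N-person games. Econometrica *48* (1980), 251.

[8] J. B. Rosen: Existence and uniqueness of equilibrium points for concave N-person games. Econometrica *33* (1965), 520–534.

[9] E. Even-Dar, Y. Mansour, U. Nadav: On the convergence of regret minimization dynamics in concave games. In "Proceedings of the 41st ACM Symposium on Theory of Computing", 2009, 523–532.

[10] A. Bensoussan, J. Frehse: Smooth solutions of systems of quasilinear parabolic equations. ESAIM Control Optim. Calc. Var. *8* (2002), 169–193.

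[11] H. Xing, G. Žitković: A class of globally solvable Markovian quadratic BSDE systems and applications. Ann. Probab. *46* (2018), 491–550.

[12] M. Struwe: The existence of surfaces of constant mean curvature with free boundaries. Acta Math. *160* (1988), 19–64.

[13] A. Megretski, S. Treil: Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Systems Estim. Control *3* (1993), 301–319.

[14] C. Fershtman, M. I. Kamien: Dynamic duopolistic competition with sticky prices. Econometrica *55* (1987), 1151–1164.

[15] B. Jun, X. Vives: Strategic incentives in dynamic duopoly. J. Econom. Theory *116* (2004), 249–281.
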